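\documentclass[reqno]{amsart}

\usepackage{amsmath}
\usepackage{amsfonts}

\newtheorem{thm}{Theorem}
\newtheorem{prob}{Problem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newtheorem{assum}{Assumption}

\newcommand{\re}{{\mathbb{R}}}
\newcommand{\dd}{{\mathrm{d}}}
\newcommand{\F}{{\mathcal{F}}}
\newcommand{\tF}{\widetilde{\mathcal{F}}}

\begin{document}

\title[Convergence of Discretized Monotone Splines]{A Short Convergence Proof for Discretized\\ Monotone Splines Using Translation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a short proof of the convergence theorem of Nagahara and Martin for monotone smoothing splines generated by linear systems.
Their semi-infinite quadratic program is approximated by imposing the constraint with a margin $\epsilon$ on a sufficiently fine grid and bounding the coefficients by $r$.
Under a Lipschitz condition and strict feasibility, the theorem states that the optimal value converges as $\epsilon\to+0$ and $r\to\infty$.
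The proof given here adds $\epsilon$ times one fixed vector to a feasible point.
It needs no convexity argument and no minimizer of the semi-infinite program.
When a minimizer exists and is not an unconstrained minimizer, translation also shows that, for large $r$, the error in the optimal value is of order exactly $\epsilon$.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:introduction}
A {\em control theoretic spline} is the output of a linear system whose input balances control energy against the fit to given data~\cite{SunEgeMar00,EgeMar}.
It is {\em monotone} if its derivative is non-negative throughout the time interval, a requirement that consists of infinitely many linear inequalities.

Nagahara and Martin~\cite{NagMar13} expanded the input in finitely many functions and obtained a semi-infinite quadratic program.
Building on discretization methods such as~\cite{TeoYanJen00}, they imposed the inequalities with a positive margin on a finite grid.
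Their main result~\cite[Theorem~1]{NagMar13} is that, under a Lipschitz condition and strict feasibility, the optimal values of the finite programs converge to that of the semi-infinite one.
Related methods are the restriction of the right-hand side by Mitsos~\cite{Mit11} and the recent cutting-plane method for non-negative splines by Arai and Kitahara~\cite{AraKit26}.

The proof in~\cite{NagMar13} follows the segment from a minimizer to a strictly feasible point, and estimates the cost, the margin and the norm along it.
Schmid and Poursanidis~\cite[Proposition~2.4]{SchPou21} use the same segment for convex constraints on a fixed compact domain.
They require only continuity of the cost, and obtain a linear rate if the cost is Lipschitz.

In this paper, we dispense with the segment and the estimates along it.
Monotone outputs can be added and multiplied by positive numbers.
A strictly feasible output can therefore be scaled to have slope at least $1$, and adding $\epsilon$ times this output to any monotone output gives slope at least $\epsilon$.
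This is the margin that the finite program asks for.
Together with a one-line Lipschitz estimate, the observation proves the whole theorem under its original assumptions.

Translation is a known device.
Still~\cite{Sti01} restores feasibility in semi-infinite programs by a step along a Mangasarian--Fromovitz direction.
Closest to our argument, Aubin-Frankowski and Szab\'o~\cite{AubSza20} satisfy tightened shape constraints in kernel regression by shifting a free bias variable; see also~\cite{AubSza22}.
The spline constraint need not contain such a variable, but a scaled strictly feasible point serves equally well.
Our contribution is the resulting simplification of an already elementary proof.
As a by-product, when a minimizer exists, we bound the error in the optimal value from both sides.
Quantifying the approximation error was left as future work in~\cite{NagMar13}.

Section~\ref{sec:definition} recalls the spline problem, and Section~\ref{sec:formulation} its semi-infinite form.
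Section~\ref{sec:discretization} contains the convergence proof and the error bounds.
Section~\ref{sec:examples} gives explicit translations, and Section~\ref{sec:conclusion} concludes.

\subsection*{Notation}
The transpose of $v\in\re^N$ is written $v^\top$.
We set $\|v\|_1:=\sum_i|v_i|$ and $\|v\|_\infty:=\max_i|v_i|$, so that $|v^\top w|\leq\|v\|_1\|w\|_\infty$.

\section{Monotone Smoothing Splines}
\label{sec:definition}
Fix $A\in\re^{n\times n}$, $B\in\re^{n\times 1}$ and $C\in\re^{1\times n}$, and let curves be generated by
\begin{equation}
 \dot{x}=Ax+Bu,\quad y=Cx,\quad x(0)=x_0.
 \label{eq:system}
\end{equation}
\begin{prob}[Monotone smoothing splines]
\label{prob:monotone}
Let times $0<t_1<\dots<t_m=T$, data $\alpha_1,\dots,\alpha_m\in\re$ and weights $\lambda,w_1,\dots,w_m>0$ be given.
Minimize
\[
 J:=\lambda\int_0^T u(t)^2\,\dd t+\sum_{i=1}^m w_i\bigl(y(t_i)-\alpha_i\bigr)^2
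\]
over $u\in L^2[0,T]$ and $x_0\in\re^n$, subject to $\dot{y}\geq 0$ on $[0,T]$.
\end{prob}

\section{The Semi-Infinite Quadratic Program}
\label{sec:formulation}
As in~\cite{NagMar13}, the input is restricted to the form
\begin{equation}
 u=\sum_{i=1}^m\eta_i\phi_{t_i},\qquad
 \phi_t(\tau):=\begin{cases}Ce^{A(t-\tau)}B,&\tau<t,\\ 0,&\tau\geq t.\end{cases}
 \label{eq:input}
\end{equation}
Put $N:=m+n$ and $\theta:=[\eta_1,\dots,\eta_m,x_0^\top]^\top\in\re^N$.
The signals $u$, $x$ and $y$ are linear in $\theta$.
Hence the identity
\[
 \Phi(t)^\top\theta=CAx(t)+CBu(t)
\]
defines a function $\Phi:[0,T]\to\re^N$, which represents $\dot{y}$.
For the same reason,
\[
 f(\theta):=J-\sum_{i=1}^m w_i\alpha_i^2=\frac12\theta^\top P\theta+q^\top\theta
\]
with a symmetric positive semidefinite matrix $P$ and a vector $q$.
These are the $\Phi$, $P$ and $q$ of~\cite{NagMar13}; their entries will not be needed.
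\begin{prob}
\label{prob:semiinf}
Minimize $f$ over
\[
 \F:=\bigl\{\theta\in\re^N:\Phi(t)^\top\theta\geq 0\text{ for all }t\in[0,T]\bigr\}.
\]
\end{prob}
The optimal value $f^\ast:=\inf_{\F}f$ is finite, because $0\in\F$ and $J\geq0$.
Like the theorem of~\cite{NagMar13}, our results concern Problem~\ref{prob:semiinf}, that is, Problem~\ref{prob:monotone} with inputs of the form~\eqref{eq:input}.

\section{Discretization and Its Convergence}
\label{sec:discretization}
\subsection{Discretization}
For each pair $\epsilon,r>0$, choose a grid $0=T_0<T_1<\dots<T_M=T$ and set
\[
 \tF(\epsilon,r):=\bigl\{\theta\in\re^N:\Phi(T_i)^\top\theta\geq\epsilon\ \ (i=0,\dots,M),\ \ \|\theta\|_\infty\leq r\bigr\}.
\]
The finite program minimizes $f$ over this compact set.
Whenever the set is nonempty, a minimizer exists, and $\theta^\ast_{\epsilon,r}$ denotes any one of them.

\subsection{Convergence analysis}
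We work under the two assumptions of~\cite{NagMar13}.
The first controls the slope between grid points.
\begin{assum}
\label{ass:lipschitz}
For some $\mu>0$, we have $\|\Phi(t)-\Phi(s)\|_1\leq\mu|t-s|$ for all $s,t\in[0,T]$.
\end{assum}
\begin{rem}
\label{rem:lipschitz}
This holds if $CB=0$.
In that case each component of $\Phi$ has the form $CAx$, where $x$ solves~\eqref{eq:system} with a bounded input.
\end{rem}
Call the grid chosen for $(\epsilon,r)$ {\em admissible} if
\[
 \max_{1\leq i\leq M}(T_i-T_{i-1})\leq\frac{\epsilon}{r\mu}.
\]
The theorem in~\cite{NagMar13} takes an admissible grid with the least $M$; here any admissible grid is allowed.
The next estimate is that of~\cite[Proposition~1]{NagMar13}, taken at the nearest grid point.
\begin{prop}
\label{prop:feasible}
Under Assumption~\ref{ass:lipschitz}, if the grid is admissible, then every $\theta\in\tF(\epsilon,r)$ satisfies $\Phi(t)^\top\theta\geq\epsilon/2$ on $[0,T]$.
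In particular, $\tF(\epsilon,r)\subseteq\F$.
\end{prop}
\begin{proof}
If $T_i$ is a grid point nearest to $t$, then
\[
 \Phi(t)^\top\theta\geq\Phi(T_i)^\top\theta-r\mu|t-T_i|\geq\epsilon-\epsilon/2.\qedhere
\]
\end{proof}

The second assumption is strict feasibility.
\begin{assum}
\label{ass:interior}
Some $d\in\re^N$ satisfies $\Phi(t)^\top d>0$ for all $t\in[0,T]$.
\end{assum}
It cannot be omitted: if it fails, Proposition~\ref{prop:feasible} shows that $\tF(\epsilon,r)$ is empty for every admissible grid.
We can now prove the main theorem.
\begin{thm}[Nagahara and Martin]
\label{thm:convergence}
Let Assumptions~\ref{ass:lipschitz} and~\ref{ass:interior} hold, and let the grids be admissible.
Then $\theta^\ast_{\epsilon,r}$ exists for all small $\epsilon$ and large $r$, and
\[
 f(\theta^\ast_{\epsilon,r})\to f^\ast\quad\text{as }\epsilon\to+0\text{ and }r\to\infty,
\]
with no relation required between $\epsilon$ and $r$.
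In particular, $f(\theta^\ast_{\epsilon,r})\to f(\theta^\ast)$ for any minimizer $\theta^\ast$ of Problem~\ref{prob:semiinf}.
\end{thm}
\begin{proof}
The function $\Phi(t)^\top d$ is continuous and positive on $[0,T]$, so we may scale $d$ to have
\begin{equation}
 \Phi(t)^\top d\geq 1,\quad t\in[0,T].
 \label{eq:unit}
\end{equation}
Fix $\theta\in\F$.
Then $\Phi(t)^\top(\theta+\epsilon d)\geq\epsilon$ for all $t$, so $\theta+\epsilon d\in\tF(\epsilon,r)$ once $\epsilon\leq1$ and $r\geq\|\theta\|_\infty+\|d\|_\infty$.
Thus $\theta^\ast_{\epsilon,r}$ exists, and since $\tF(\epsilon,r)\subseteq\F$,
\begin{equation}
 f^\ast\leq f(\theta^\ast_{\epsilon,r})\leq f(\theta+\epsilon d).
 \label{eq:sandwich}
\end{equation}
The right-hand side tends to $f(\theta)$, which can be chosen arbitrarily close to $f^\ast$.
\end{proof}
\begin{rem}
Two steps are shared with~\cite{NagMar13}: the Lipschitz estimate, and the positive minimum behind~\eqref{eq:unit}.
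The convex combinations, the convexity inequality for $f$, the maximum of the norm over a segment, and the change of variable between the segment parameter and $\epsilon$ are all replaced by the single point $\theta+\epsilon d$.
The fixed compact domain, its diameter and the modulus of continuity used in~\cite{SchPou21} are not needed either.
Both of those proofs start from a minimizer, whose existence is not assumed here.
\end{rem}

\subsection{Error analysis}
The proof of Theorem~\ref{thm:convergence} is complete, and what follows is a supplement to it.
Inequality~\eqref{eq:sandwich} gives an error of order at most $\epsilon$, the order found in~\cite[Corollary~2.5]{SchPou21}.
A second translation gives a lower bound.
\begin{thm}
\label{thm:rate}
In the setting of Theorem~\ref{thm:convergence}, suppose that Problem~\ref{prob:semiinf} has a minimizer $\theta^\ast$.
Let $d$ satisfy~\eqref{eq:unit}, put $p:=P\theta^\ast+q$, and choose $K>0$ with $\Phi(t)^\top p\leq K$ on $[0,T]$.
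Then, for $0<\epsilon\leq1$ and $r\geq\|\theta^\ast\|_\infty+\|d\|_\infty$,
\[
 \frac{p^\top p}{2K}\,\epsilon
 \;\leq\; f(\theta^\ast_{\epsilon,r})-f^\ast
 \;\leq\; (p^\top d)\,\epsilon+\frac{d^\top Pd}{2}\,\epsilon^2.
\]
\end{thm}
\begin{proof}
For every $v\in\re^N$,
\begin{equation}
 f(\theta^\ast+v)-f^\ast=p^\top v+\tfrac12v^\top Pv.
 \label{eq:expand}
\end{equation}
The upper bound follows from~\eqref{eq:sandwich} with $\theta=\theta^\ast$ and~\eqref{eq:expand} with $v=\epsilon d$.

For the lower bound, put $\theta':=\theta^\ast_{\epsilon,r}-\epsilon p/(2K)$.
Proposition~\ref{prop:feasible} and the choice of $K$ give $\theta'\in\F$.
Since $\theta^\ast$ minimizes $f$ on the convex set $\F$, the directional derivative $p^\top(\theta'-\theta^\ast)$ is non-negative.
As $P$ is positive semidefinite, \eqref{eq:expand} yields
\[
 f(\theta^\ast_{\epsilon,r})-f^\ast\geq p^\top(\theta^\ast_{\epsilon,r}-\theta^\ast)
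 \geq p^\top(\theta^\ast_{\epsilon,r}-\theta')=\frac{p^\top p}{2K}\,\epsilon.\qedhere
\]
\end{proof}
\begin{rem}
We have $p=0$ precisely when $\theta^\ast$ minimizes $f$ on all of $\re^N$.
In the range of Theorem~\ref{thm:rate}, the error is then $O(\epsilon^2)$.
Otherwise it lies between two positive multiples of $\epsilon$.
\end{rem}

\section{Examples}
\label{sec:examples}
The vector $d$ can often be read off from a free response.
We take minimal realizations of two transfer functions.
Both have $CB=0$, so Remark~\ref{rem:lipschitz} gives Assumption~\ref{ass:lipschitz}.

The system in the numerical example of~\cite{NagMar13} is
\[
 \frac{1}{s^2(s^2+1)}.
\]
Its free responses are spanned by $1$, $t$, $\cos t$ and $\sin t$.
Let $d$ consist of zero input coefficients and the initial state producing $y(t)=t$.
Then~\eqref{eq:unit} holds with equality.
The translation replaces a monotone curve $y(t)$ by $y(t)+\epsilon t$ and leaves its input unchanged.

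Next consider
\[
 \frac{1}{(s+1)(s+2)}.
\]
For inputs~\eqref{eq:input}, the slope $\dot{y}$ on $(0,t_1)$ is a combination of $e^{\pm t}$ and $e^{\pm2t}$, so it is never a nonzero constant.
No change of $\theta$ can therefore act on the constraint as a shift of the bias does in~\cite{AubSza20}.
However, the free response $y(t)=-e^{T-t}$ has slope at least $1$ on $[0,T]$, which is all that~\eqref{eq:unit} requires.

\section{Conclusion}
\label{sec:conclusion}
Under the Lipschitz and strict feasibility assumptions of Nagahara and Martin, convergence of the optimal values on admissible grids follows from one estimate between grid points and one translation.
When the semi-infinite program has a minimizer and the coefficient bound is large, translations also bound the error from both sides.
The error is then of order exactly $\epsilon$, unless that minimizer already solves the unconstrained problem.

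\end{document}
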